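\documentclass[twocolumn]{autart}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand\bR{\mathbb{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cB{\mathcal{B}}
\newcommand\cL{\mathcal{L}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\QED{$~$\hfill{$\square$}}

\begin{document}

\begin{frontmatter}
\title{Necessity of Passivity in Primal-Dual Dynamics with Projected Phase Lead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Primal-dual dynamics; Convex optimization; Converse passivity theorem; Phase margin; Augmented Lagrangian.
\end{keyword}

\begin{abstract}
In this paper, we ask whether phase lead in the inequality multipliers of the generalized primal-dual dynamics can compensate for phase lag in the primal variables. Linear analysis suggests that it can. We prove that the branchwise projection removes the whole margin in the worst case: whatever stable zeros the multipliers have, a filter can replace any subset of the primal integrators in all convex programs if and only if it is positive real. We then compute the margin that remains for a given linear program at low gain. It is exactly one half of the linear margin unless the singular values of the constraint matrix satisfy an odd integer relation, and the smallest fraction with $m$ constraints is of order $1/m$. As a consequence, gradient descent-ascent with a one-sided quadratic penalty has no stabilizing step size independent of the number of constraints.
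\end{abstract}
\end{frontmatter}

\section{Introduction}

Primal-dual dynamics \cite{AHU} solve a convex program by a feedback loop of integrators. Since the loop is an interconnection of passive systems, the integrators may be exchanged for other passive filters \cite{WA}. Yamashita et al.\ \cite{YHYF} use this freedom to supply stable zeros, and prove that zeros in the primal filters make strict convexity of the cost unnecessary. Their design has been combined with communication delays \cite{LYHC}, and related compensators have been developed for saddle flows and games \cite{YM,LP}.

To keep the inequality multipliers non-negative, \cite{YHYF} introduces a nonlinear filter $G^+(s)$. It is obtained by expanding a lead-compensated integrator $G(s)$ into partial fractions and projecting each branch separately. The case $G(s)=1/s+d$ is the augmented Lagrangian with a one-sided penalty, whose convergence is proved by Hauswirth et al.\ \cite{HOBD} under strict complementarity. A different placement of the projection is studied in \cite{QL,CHBL}.

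In loop shaping, phase lead is a margin that can be spent on lag elsewhere in the loop. It is thus natural to expect that zeros in $G^+(s)$ allow primal filters that are slightly non-passive because of an actuator, a noise filter or momentum. To our knowledge, this has not been examined. Converse passivity theorems \cite{CH,KS} do not settle it, because they test a system against all passive partners, whereas here only the convex program varies and the dissipative filter $G^+(s)$ is fixed.

In this paper, we show that the expectation is false. The projected zeros respond only to constraint violation. We construct a large traveling wave that hardly violates the constraints, and design a convex cost that sustains it. Building a convex function around a prescribed cycle is an idea that we take from work on Lur'e systems \cite{KhS} and on the heavy-ball method \cite{GTD}.

The main contributions are the following:
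\begin{description}
\item[\textmd{(i)}] for every $G^+(s)$ with a stable zero, positive realness is proved to be necessary and sufficient for a filter to be a safe replacement of primal integrators (Theorem \ref{th:conv}), and
\item[\textmd{(ii)}] the exact low-gain margin of a linear program is obtained, together with its generic value and its worst-case order (Theorems \ref{th:low} and \ref{th:nu}).
\end{description}
Two further results concern augmented Lagrangians:
\begin{description}
\item[\textmd{(iii)}] the loss is traced to the placement of the projection, since projecting the sum of the branches retains the full margin (Proposition \ref{pr:sum}), and
\item[\textmd{(iv)}] explicit discretization with the one-sided penalty is shown to be unstable on some linear program for every step size (Corollary \ref{co:euler}).
\end{description}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $j$ for the imaginary unit, and $w_\pm:=\max\{0,\pm w\}$ entrywise. An overline denotes the time average $\overline{a}:=\lim_{T\to\infty}T^{-1}\int_0^Ta(t)\,dt$. For $\rho\geq0$, the vector $[\sigma]^+_\rho$ has $l$-th entry $0$ if $\rho_l=0$ and $\sigma_l<0$, and $\sigma_l$ otherwise.

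We consider the problem
\begin{align}
\underset{x\in\bR^n}{\mathrm{minimize}}\ f(x)\quad \mathrm{subject~to}\ g(x)\leq0
\label{eq:prob}
\end{align}
with $g:\bR^n\to\bR^m$, and put $\ell_\lambda:=f+\lambda^\top g$. The KKT set $\chi^*$ consists of the pairs $(x^*,\lambda^*)$ such that
\begin{align*}
\nabla\ell_{\lambda^*}(x^*)=0,\ \ \lambda^*\geq0,\ \ g(x^*)\leq0,\ \ \lambda^{*\top}g(x^*)=0.
\end{align*}

\begin{assum}\label{as:1}
The functions $f$ and $g_l$ are convex and have locally Lipschitz gradients, and $\chi^*\neq\emptyset$.
\end{assum}

We use two known facts. The first is the convex extension theorem of \cite{AM}; see \cite{THG} for finite families.

\begin{fact}\label{fa:int}
Let $(x_t,p_t,\varphi_t)\in\bR^n\times\bR^n\times\bR$ be an arbitrary family such that, for some $\epsilon>0$ and all $t,t'$,
\begin{align*}
\varphi_{t'}-\varphi_t-p_t^\top(x_{t'}-x_t)\geq\epsilon|p_{t'}-p_t|^2 .
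\end{align*}
Then there is a convex $f$ with globally Lipschitz gradient such that $f(x_t)=\varphi_t$ and $\nabla f(x_t)=p_t$ for all $t$.
\end{fact}

\begin{fact}\label{fa:sard}
Let $P$ be a semialgebraic $C^1$ function, and let $U(\vartheta)$ be a matrix of trigonometric polynomials in $\vartheta\in[0,2\pi]^r$. Then $z\mapsto|z|^{-2}\int P(U(\vartheta)z)\,d\vartheta$ has finitely many critical values on $\{z\neq0\}$.
\end{fact}

Indeed, the integrand is globally subanalytic, so the integral is definable in the o-minimal structure $\bR_{\mathrm{an},\exp}$ \cite{CM}. The critical set is then a finite union of connected $C^1$ manifolds \cite{DM}, and the function is constant on each of them.

\section{Generalized primal-dual dynamics and phase margin}

\subsection{Dynamics with non-passive primal filters}

With the signals $v:=-\nabla\ell_\lambda(x)$ and $w:=g(x)$, the dynamics of \cite{YHYF} for (\ref{eq:prob}) read
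\begin{align}
x_i=M_i(s)v_i,\qquad \lambda_l=G^+(s)w_l .
\label{eq:dyn}
\end{align}
We use the same $G^+(s)$ for all constraints and normalize the integrator gains to one. The multipliers are then generated by
\begin{subequations}\label{eq:G}
\begin{align}
\dot\rho_1&=[w]^+_{\rho_1},\\
\dot\rho_p&=[-a_p\rho_p+c_pw]^+_{\rho_p},\quad p=2,\dots,\bar p,\label{eq:lag}\\
\lambda&=\rho_1+\Lambda,\qquad \Lambda:=\sum_{p\geq2}\rho_p+d\,w_+,
\end{align}
\end{subequations}
where $\rho_p\in\bR^m_{\geq0}$, $a_p,c_p>0$ and $d\geq0$. Without projections, the transfer function is $G(s)=1/s+\sum_{p\geq2}c_p/(s+a_p)+d$. It has a stable zero if and only if
\begin{align*}
\kappa:=d+\sum_{p\geq2}c_p/a_p>0 .
\end{align*}

Unlike \cite{YHYF}, we do not require the primal filters to be passive. Let $\cM$ be the set of filters $M(s)=1/s+N(s)$ with $N$ real rational, strictly proper and stable, and put
\begin{align*}
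\beta:=N(0).
\end{align*}
With a minimal realization $(A,B,C)$ of $N$, a channel using $M$ is
\begin{align}
\dot\xi_i=v_i,\quad\dot\eta_i=A\eta_i+Bv_i,\quad x_i=\xi_i+C\eta_i .
\label{eq:M}
\end{align}
Such an $M$ is positive real if and only if $\re M(j\omega)\geq0$ for all $\omega>0$.

The closed loop is a projected dynamical system with a locally Lipschitz field. Its Carath\'eodory solutions are unique and depend continuously on the initial state. Hence the omega-limit set of a bounded solution is compact and invariant \cite{CMC,HOBD}.

A toy problem shows what linear analysis predicts. Take $f=0$, the scalar equality constraint $\sigma x=0$ with $\sigma\neq0$, the linear filter $G(s)=1/s+d$, and the lagging integrator
\begin{align*}
M_\theta(s):=\frac1{s(1+\theta s)},\qquad\theta>0,
\end{align*}
for which $\beta=-\theta$. The characteristic polynomial $\theta s^3+s^2+\sigma^2ds+\sigma^2$ is Hurwitz if and only if $\theta<d$. The zero therefore pays for any lag below $d$, although $M_\theta$ is not positive real. We investigate how much of this margin survives in (\ref{eq:G}).

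\subsection{Passivity analysis}

Fix $(x^*,\lambda^*)\in\chi^*$ and define, for $\lambda\geq0$,
\begin{align*}
D:=\ell_\lambda(x^*)-\ell_\lambda(x)-\nabla\ell_\lambda(x)^\top(x^*-x)\geq0 .
\end{align*}
Since $\ell_\lambda(x^*)\leq f(x^*)\leq\ell_{\lambda^*}(x)$, we have
\begin{align}
&(x-x^*)^\top v+(\lambda-\lambda^*)^\top w\nonumber\\
&\qquad=\ell_\lambda(x^*)-\ell_{\lambda^*}(x)-D\leq-D .
\label{eq:D}
\end{align}
If $D=0$, then $x^*$ minimizes the difference between $\ell_\lambda$ and its tangent at $x$. Thus
\begin{align}
D=0\quad\Longrightarrow\quad v=-\nabla\ell_\lambda(x^*).
\label{eq:D0}
\end{align}
The next lemma is the storage inequality of \cite{YHYF}, written for general positive real filters.

\begin{lem}\label{lem:V}
Suppose that Assumption \ref{as:1} holds and that every $M_i\in\cM$ is positive real. Then there are $\Pi_i\succ0$ such that
\begin{align*}
2V:=|\xi-x^*|^2+\sum_i\eta_i^\top\Pi_i\eta_i+|\rho_1-\lambda^*|^2+\sum_{p\geq2}\frac{|\rho_p|^2}{c_p}
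\end{align*}
satisfies $\dot V\leq-D-d|w_+|^2-\sum_{p\geq2}(a_p/c_p)|\rho_p|^2$.
\end{lem}
\begin{pf}
By the positive real lemma, $\Pi_i$ can be chosen so that the primal terms contribute at most $(x-x^*)^\top v$ to $\dot V$. Moreover, $(\rho_1-\lambda^*)^\top\dot\rho_1\leq(\rho_1-\lambda^*)^\top w$ and $\rho_p^\top\dot\rho_p=\rho_p^\top(-a_p\rho_p+c_pw)$. Adding these and using (\ref{eq:D}) gives the claim.
\QED
\end{pf}

We now introduce a signal on which this dissipation is negligible. Fix $\Omega>0$ and an integer $K\geq1$, and let
\begin{align*}
m=2K+1,\qquad\omega_k=k\Omega/K,\qquad T=2\pi/\omega_1 .
\end{align*}
For $\alpha\in\mathbb C$ and $1\leq k\leq K$, let $e_k[\alpha](t)\in\bR^m$ have $l$-th entry $\sqrt{2/m}\,\re(\alpha e^{jk(2\pi l/m+\omega_1t)})$. These vectors span a plane $E_k$. The planes $E_k$ and the line of constant vectors decompose $\bR^m$ orthogonally, and
\begin{align}
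e_k[\alpha](t)^\top e_k[\alpha'](t')=\re\big(\alpha\,\bar\alpha'e^{j\omega_k(t-t')}\big),
\label{eq:orth}
\end{align}
where $\bar\alpha'$ is the complex conjugate. Define the wave
\begin{align}
w:=\sum_{k=1}^Ke_k[b_k],\qquad b_k:=-2\Big(1-\frac k{K+1}\Big).
\label{eq:wave}
\end{align}
Its entries are proportional to one minus a shifted Fej\'er kernel. Each constraint is thus slightly violated most of the time and very slack for a short time.

\begin{lem}\label{lem:wave}
The wave (\ref{eq:wave}) satisfies, for all $t$,
\begin{align*}
|w_+|^2\leq2,\quad|w|^2=\frac{2K(2K+1)}{3(K+1)},\quad|\dot w|\leq\Omega|w| .
\end{align*}
With this input, (\ref{eq:lag}) has a $T$-periodic solution for which $\Lambda^\top\dot w$ has period $T/m\leq\pi/\Omega$ and, almost everywhere,
\begin{align*}
|\Lambda|=O(1),\qquad|\dot\Lambda|=O(K^{1/4}).
\end{align*}
The constants depend only on $\Omega$ and $G^+(s)$.
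\end{lem}
\begin{pf}
See Appendix \ref{app:wave}.
\QED
\end{pf}

\section{Convergence analysis}

\subsection{Necessity of passivity}

The following lemma shows that a lack of passivity on any frequency band suffices to sustain the wave.

\begin{lem}\label{lem:per}
Let $M_a,M_b\in\cM$ and $0<\Omega_1<\Omega_2<\Omega$ satisfy
\begin{align*}
&\re M_a(j\omega)\leq0,\ \ \im M_a(j\omega)<0&&(0<\omega\leq\Omega),\\
&\re M_b(j\omega)<0&&(\Omega_1\leq\omega\leq\Omega_2).
\end{align*}
Then, for every $G^+(s)$, there are a strongly convex $f$ with Lipschitz gradient, a linear $g$ of full row rank and an assignment $M_i\in\{M_a,M_b\}$ such that (\ref{eq:dyn}) has a periodic solution with nonconstant $x$.
\end{lem}
\begin{pf}
See Appendix \ref{app:per}.
\QED
\end{pf}

We can now state the first main result.

\begin{thm}\label{th:conv}
Let $G^+(s)$ be any filter (\ref{eq:G}) with $\kappa>0$, and let $M\in\cM$. The following are equivalent.
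\begin{description}
\item[\textmd{(a)}] $M$ is positive real.
\item[\textmd{(b)}] For every problem satisfying Assumption \ref{as:1}, every assignment $M_i\in\{1/s,M\}$ and every initial state, $(x,\lambda)$ converges to a point of $\chi^*$.
\item[\textmd{(c)}] No such assignment yields a periodic solution with nonconstant $x$ when $f$ is strongly convex with Lipschitz gradient and $g$ is linear of full row rank.
\end{description}
Moreover, if $\beta<0$, then (c) fails already for the uniform assignment $M_i=M$.
\end{thm}
\begin{pf}
Assume (a). By Lemma \ref{lem:V}, each solution is bounded and $V$ is constant on its omega-limit set. Along a solution in that set, $D$, $d\,w_+$ and $\rho_p$ $(p\geq2)$ vanish. Since $\kappa>0$, either $d>0$ or there is a branch with $\rho_2\equiv0$, and both cases force $w\leq0$. Hence $\lambda=\rho_1$ is nonincreasing and converges. By (\ref{eq:D0}), $v$ converges as well. Its limit is zero because $\xi$ is bounded, and therefore $\eta\to0$.

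Pass to the omega-limit set of this second solution, which is contained in the first one. There $v\equiv0$, $\eta\equiv0$ and $\lambda=\rho_1$ is constant. Its points are thus equilibria, and $[w]^+_{\rho_1}=0$ shows that they correspond to points of $\chi^*$. Center $V$ at one of them. Along the original solution, $V$ is nonincreasing and tends to zero on a sequence of times. This proves (b).

The problems in (c) satisfy Assumption \ref{as:1}, so (b) implies (c). If (a) fails, then $\re M(j\omega)<0$ on some interval $[\Omega_1,\Omega_2]$. Lemma \ref{lem:per} with $M_a=1/s$ and $M_b=M$ shows that (c) fails. Finally, $M(j\omega)=-j/\omega+\beta+O(\omega)$ as $\omega\to0$. If $\beta<0$, the lemma therefore applies with $M_a=M_b=M$ and small $\Omega$.
\QED
\end{pf}

The admissible filters in Theorem \ref{th:conv} do not depend on the number or the location of the zeros of $G(s)$. In particular, no penalty $d$ protects $M_\theta$ on all problems, however small $\theta$ is.

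\subsection{Exact margin at low gain}

Some margin remains for a fixed problem. To compute it, consider
\begin{align}
\underset{x\in\bR^m}{\mathrm{minimize}}\ -\varepsilon\lambda^{*\top}\Phi x\quad\mathrm{subject~to}\ \varepsilon\Phi x\leq0,
\label{eq:lp}
\end{align}
where $\Phi\in\bR^{m\times m}$ is invertible, $\lambda^*$ has positive entries, and $\varepsilon>0$ is a gain. This is a linear program at a nondegenerate optimal vertex, with the inactive constraints deleted. Its only KKT point is $(0,\lambda^*)$. Define
\begin{align}
\nu(\Phi):=\min\bigg\{\frac{\overline{|w_+|^2}}{\overline{|w|^2}}\ :\ \ddot w+\Phi\Phi^\top w=0,\ w\not\equiv0\bigg\}.
\label{eq:nu}
\end{align}

Let $M_i=M$ for all $i$, and put $y:=\rho_1-\lambda^*$. Near the equilibrium, $\rho_1$ is positive and the dynamics are
\begin{align}
\dot\xi=v=-\varepsilon\Phi^\top(y+\Lambda),\qquad\dot y=w=\varepsilon\Phi x,
\label{eq:hom}
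\end{align}
together with (\ref{eq:lag}) and (\ref{eq:M}). We regard these equations as a globally defined, positively homogeneous system. It has a slow state $z:=(\xi,y)$ and a fast state $q:=(\eta,\rho_2,\dots,\rho_{\bar p})$. Linearization is unavailable, since the equilibrium lies on the switching surfaces of the projected zeros. Let
\begin{align*}
J:=\begin{bmatrix}0&-\Phi^\top\\\Phi&0\end{bmatrix},\quad
P(z):=\frac\kappa2|(\Phi\xi)_+|^2+\frac\beta2|\Phi^\top y|^2,
\end{align*}
and let $\bar P(z)$ be the time average of $P(e^{tJ}z)$.

Choose an integer basis of the additive group generated by the singular values of $\Phi$. By the Kronecker--Weyl theorem, $\bar P$ is then a constant multiple of an integral as in Fact \ref{fa:sard}. In particular, $\bar P$ has a Lipschitz gradient. It is also invariant under $e^{tJ}$ and positively homogeneous of degree two. Denote by $\psi$ the time-one map of $\dot u=-\nabla\bar P(u)$.

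\begin{lem}\label{lem:avg}
For small $\varepsilon$, the solutions of (\ref{eq:hom}) starting in the unit ball are bounded on $[0,\varepsilon^{-2}]$, uniformly in $\varepsilon$. As $\varepsilon\to0$, the flow map $\Psi_\varepsilon$ at time $\varepsilon^{-2}$ satisfies, uniformly on that ball,
\begin{align*}
\Psi_\varepsilon(z,q)=\big(e^{J/\varepsilon}\psi(z),\,0\big)+o(1).
\end{align*}
\end{lem}
\begin{pf}
See Appendix \ref{app:avg}.
\QED
\end{pf}

\begin{thm}\label{th:low}
Consider (\ref{eq:dyn}) for (\ref{eq:lp}) with $M_i=M\in\cM$ for all $i$. For all sufficiently small $\varepsilon$, the equilibrium is locally exponentially stable if $\beta+\kappa\nu(\Phi)>0$, and unstable in the sense of Lyapunov if $\beta+\kappa\nu(\Phi)<0$.
\end{thm}
\begin{pf}
Let $(\xi(t),y(t))=e^{tJ}z$. The map from $z$ to $w:=\Phi\xi(\cdot)$ is a bijection onto the solutions of $\ddot w+\Phi\Phi^\top w=0$. The bounded function $y^\top\Phi\xi$ has derivative $|\Phi\xi|^2-|\Phi^\top y|^2$, so both terms have average $|Jz|^2/2$. Hence
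\begin{align}
2\bar P(z)=\kappa\overline{|w_+|^2}+\beta\overline{|w|^2},\qquad\overline{|w|^2}=\tfrac12|Jz|^2 .
\label{eq:Pbar}
\end{align}
The minimum of $Q(z):=\bar P(z)/|z|^2$ thus has the sign of $\beta+\kappa\nu(\Phi)$. Along $\dot u=-\nabla\bar P(u)$, Euler's identity gives
\begin{align}
\frac d{dt}\log|u|=-2Q(u),\quad\frac d{dt}Q(u)=-|u|^2|\nabla Q(u)|^2 .
\label{eq:ray}
\end{align}

Suppose $\min Q>0$. By (\ref{eq:ray}) and Lemma \ref{lem:avg}, $\Psi_\varepsilon$ maps the unit ball into a strictly smaller ball for small $\varepsilon$. Homogeneity and the bound at intermediate times give exponential stability.

Suppose $\min Q<0$. By Fact \ref{fa:sard}, $Q$ has a regular value $Q_0\in(\min Q,0)$. On the compact set $\{|z|=1,\ Q(z)\leq Q_0\}$, (\ref{eq:ray}) gives
\begin{align*}
\max Q(\psi(z))<Q_0,\qquad|\psi(z)|\geq e^{2|Q_0|}.
\end{align*}
Both $Q$ and the norm are invariant under $e^{tJ}$. For small $\varepsilon$, the map $\Psi_\varepsilon$ therefore preserves the cone $\{z\neq0,\ Q(z)\leq Q_0,\ |q|\leq|z|\}$ and multiplies $|z|$ by at least $e^{|Q_0|}$ on it. Solutions of (\ref{eq:hom}) starting in this cone are unbounded. They can start arbitrarily close to the equilibrium, and they solve (\ref{eq:dyn}) until they leave a fixed neighborhood of it.
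\QED
\end{pf}

Without projections, $w_+$ is replaced by $w$ and the criterion becomes $\beta+\kappa>0$, as in the toy problem. The number $\nu(\Phi)$ is thus the fraction of the linear margin that survives. It depends on arithmetic properties of the singular values $\sigma_1,\dots,\sigma_m$ of $\Phi$.

\begin{thm}\label{th:nu}
The following statements hold.
\begin{description}
\item[\textmd{(a)}] For every invertible $\Phi\in\bR^{m\times m}$, $\frac1{2m+2}\leq\nu(\Phi)\leq\frac12$.
\item[\textmd{(b)}] If there are no integers $n_i$ with $\sum_in_i\sigma_i=0$ and $\sum_in_i$ odd, then $\nu(\Phi)=\frac12$.
\item[\textmd{(c)}] For every $m\geq4$, there is an invertible $\Phi\in\bR^{m\times m}$ with $\nu(\Phi)\leq\frac3{m-3}$.
\end{description}
\end{thm}
\begin{pf}
(a) The quotients in (\ref{eq:nu}) for $w$ and $-w$ add up to one, which gives the upper bound. For the lower bound, let $a$ be a nonzero entry of $w$, scaled so that $\overline{a^2}=1$. It is a sum of at most $m$ sinusoids with distinct positive frequencies. Hence $\sup|a|\leq\sqrt{2m}$ and $\overline{a_-}=\overline{a_+}$. With $r:=\overline{a_+^2}$, we get
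\begin{align*}
1-r=\overline{a_-^2}\leq\sqrt{2m}\ \overline{a_+}\leq\sqrt{2mr}.
\end{align*}
Squaring yields $r\geq1/(2m+2)$. Undoing the scaling and summing over the entries proves the claim.

(b) By Kronecker's theorem, $(\pi,\dots,\pi)$ lies in the closure of $\{(\sigma_1t,\dots,\sigma_mt)\}$ modulo $2\pi$. Hence $-w$ is a uniform limit of time shifts of $w$, and $\overline{|w_+|^2}=\overline{|w_-|^2}$.

(c) For $m=2K+1$, let $\Phi$ act as $k$ on $E_k$ and as $1$ on the constant vectors. The wave (\ref{eq:wave}) with $\Omega=K$ is admissible in (\ref{eq:nu}), so Lemma \ref{lem:wave} gives
\begin{align*}
\nu(\Phi)\leq\frac{3(K+1)}{K(2K+1)}\leq\frac3{2K-1}.
\end{align*}
For $m=2K+2$, append a diagonal entry $1$ to $\Phi$ and a zero entry to $w$.
\QED
\end{pf}

\begin{rem}
Condition (b) holds for almost every $\Phi$. For $m\geq10$, the function $\nu$ is therefore discontinuous at the matrices in (c). This is consistent with Theorem \ref{th:low}, where the admissible range of $\varepsilon$ depends on $\Phi$.
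\end{rem}

\section{Relation to augmented Lagrangian methods}

For $G(s)=1/s+d$, the filter (\ref{eq:G}) corresponds to the augmented Lagrangian $f+\rho^\top g+\frac d2|g_+|^2$. Rockafellar's augmented Lagrangian leads instead to \cite{QL,CHBL}
\begin{align}
\lambda=(\rho+dw)_+,\qquad\dot\rho=(\lambda-\rho)/d .
\label{eq:sum}
\end{align}
Both filters reduce to $1/s+d$ when the projections are deleted. The following Popov-type argument shows that Theorem \ref{th:conv} nevertheless fails for (\ref{eq:sum}), which keeps the whole margin of the toy problem.

\begin{prop}\label{pr:sum}
Suppose that Assumption \ref{as:1} holds, $0<\theta<d$ and $M_i\in\{1/s,M_\theta\}$. If $\lambda$ is generated by (\ref{eq:sum}), then $(x,\lambda)$ converges to a point of $\chi^*$.
\end{prop}
\begin{pf}
Let $\cL(x,\rho):=\max_{\lambda'\geq0}\{\ell_{\lambda'}(x)-|\lambda'-\rho|^2/(2d)\}$. The maximizer is $\lambda$, so $\dot\cL=-v^\top\dot x+|\dot\rho|^2$. Define
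\begin{align*}
W:=\tfrac12|\xi-x^*|^2+\tfrac12|\rho-\lambda^*|^2+\theta(\cL-f(x^*)).
\end{align*}
Taking $\lambda'=\lambda^*$ gives $2W\geq|\xi-x^*|^2+(1-\theta/d)|\rho-\lambda^*|^2$.

In a lagging channel, $\xi_i=x_i+\theta\dot x_i$. In the other channels, $\xi_i=x_i$ and $\dot x_iv_i\geq0$. Together with the projection inequality for $\lambda$, this yields
\begin{align*}
(\xi-x^*)^\top v&\leq(x-x^*)^\top v+\theta\dot x^\top v,\\
(\rho-\lambda^*)^\top\dot\rho&\leq(\lambda-\lambda^*)^\top w-d|\dot\rho|^2 .
\end{align*}
By (\ref{eq:D}), $\dot W\leq-D-(d-\theta)|\dot\rho|^2$. Hence $\xi$, $\rho$ and then $x$ are bounded. Along a solution in the omega-limit set, $\lambda=\rho$ is constant. By (\ref{eq:D0}), $v$ is constant too, and hence zero. The set thus contains an equilibrium, which is a KKT point. Centering $W$ there gives $W\to0$, so $\xi$ and $\rho$ converge, and so do $x$ and $\lambda$.
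\QED
\end{pf}

Explicit discretization is another source of lag. With the usual augmented Lagrangian, a positive penalty is known to make gradient descent-ascent converge for suitable step sizes \cite{ZCZW}. With the one-sided penalty and step size $h>0$, the iteration is
\begin{subequations}\label{eq:euler}
\begin{align}
\lambda^k&=\rho^k+d\,g(x^k)_+,\\
x^{k+1}&=x^k-h\nabla\ell_{\lambda^k}(x^k),\\
\rho^{k+1}&=(\rho^k+h\,g(x^k))_+ .
\end{align}
\end{subequations}

\begin{cor}\label{co:euler}
Apply (\ref{eq:euler}) to (\ref{eq:lp}). For all sufficiently small $\varepsilon$, the KKT point is locally exponentially stable if $h<d\nu(\Phi)$, and unstable if $h>d\nu(\Phi)$. In particular, for all $h,d>0$ and $m>3+3d/h$, the iteration is unstable on linear programs with $m$ constraints and a constraint matrix of arbitrarily small norm.
\end{cor}
\begin{pf}
Put $z=(x,\rho-\lambda^*)$. We have $e^{-h\varepsilon J}(I+h\varepsilon J)=I+\frac12h^2\varepsilon^2J^\top J+O(\varepsilon^3)$. Near the equilibrium, (\ref{eq:euler}) is therefore a positively homogeneous iteration satisfying
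\begin{align*}
e^{-h\varepsilon J}z^{k+1}&=z^k-h\varepsilon^2\nabla P(z^k)+O(\varepsilon^3|z^k|),
\end{align*}
where now $P(z)=\frac d2|(\Phi x)_+|^2-\frac h4|Jz|^2$. The average of this $P$ is (\ref{eq:Pbar}) with $\kappa=d$ and $\beta=-h$. Each step multiplies $|z|$ by at most $1+O(\varepsilon^2)$. The linear interpolant of $u(kh\varepsilon^2):=e^{-kh\varepsilon J}z^k$ thus satisfies (\ref{eq:rot}) in Appendix \ref{app:avg}. Consequently, Lemma \ref{lem:avg} holds for the map given by $\lfloor1/(h\varepsilon^2)\rfloor$ steps, and the proof of Theorem \ref{th:low} applies. The last claim follows from Theorem \ref{th:nu}(c).
\QED
\end{pf}

Hence no step size chosen only from $d$ and upper bounds on Lipschitz constants can stabilize (\ref{eq:euler}) on all linear programs.

\section{Conclusion}

In this paper, we have proved that zeros in the projected filter $G^+(s)$ ensure convergence with positive real primal filters, but admit no other filter in $\cM$ as a replacement of primal integrators. For a linear program at low gain, they provide the fraction $\nu(\Phi)$ of their linear margin, which is generically $1/2$ and of order $1/m$ at worst. Two questions are not settled here. One concerns the uniform assignment of a filter that has $\beta\geq0$ but is not positive real. The other is the global margin for a fixed number of constraints, since Theorem \ref{th:low} is local and requires low gain.

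\appendix
\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:wave}}\label{app:wave}

The Fej\'er kernel is
\begin{align*}
F(u)=1-\sum_{k=1}^Kb_k\cos ku=|S(u)|^2,
\end{align*}
where $S(u):=(K+1)^{-1/2}\sum_{k=0}^Ke^{jku}$. With $u_l:=2\pi l/m+\omega_1t$, we have $w_l=\sqrt{2/m}\,(1-F(u_l))$. Since $F\geq0$, it follows that $|w_+|^2\leq2$. The statements on $|w|$ and $|\dot w|$ follow from (\ref{eq:orth}). Discrete orthogonality also gives
\begin{align}
\frac1m\sum_lF(u_l)=1,\qquad\frac1m\sum_l|S'(u_l)|^2\leq K^2 .
\label{eq:grid}
\end{align}
Where $w_l>0$, we have $|S(u_l)|<1$ and hence $|F'(u_l)|\leq2|S'(u_l)|$. Therefore $|\frac d{dt}w_+|^2\leq8\omega_1^2K^2=8\Omega^2$ almost everywhere.

Next, fix a branch (\ref{eq:lag}) and drop the index $p$. Let $\phi(t):=F(\omega_1t)$ and consider
\begin{align*}
\dot r=[-ar+c(1-\phi)]^+_r .
\end{align*}
The period map is a contraction of $[0,c/a]$, so there is a $T$-periodic solution in this interval. Set $\rho_l(t)=\sqrt{2/m}\,r(t+lT/m)$. Doing so for every branch gives $|\Lambda|\leq\sqrt2\kappa$. A time shift by $T/m$ permutes the entries of $w$ and $\Lambda$ in the same way, which proves the periodicity of $\Lambda^\top\dot w$.

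It remains to bound $\dot r$. Bernstein's inequality gives $|\dot\phi|\leq L:=\Omega(K+1)$. Suppose that $r(t)>0$ and $H:=\phi(t)-1>0$. On $[t-H/L,t]$ we have $\phi\geq1$, so $r$ is nonincreasing and hence positive there. It thus decreases by at least $cH^2/(2L)$ on this interval. Since $r\leq c/a$, we get $H\leq\sqrt{2L/a}$, and so $H^2\leq\sqrt{2L/a}\,\phi(t)$. Here $|\dot r|\leq c(1+H)$, while in all other cases $|\dot r|\leq c$. Thus $\dot r^2=O(1+\sqrt K\phi)$, and (\ref{eq:grid}) yields $|\dot\rho|^2=O(\sqrt K)$. This proves the lemma.

\subsection{Proof of Lemma \ref{lem:per}}\label{app:per}

Take $w$ and $\Lambda$ from Lemma \ref{lem:wave}, with $K$ large. Until $K$ is fixed in the last step, all constants are independent of $K$. Let $\cB:=\{k:\Omega_1\leq\omega_k\leq\Omega_2\}$, whose cardinality $|\cB|$ is of order $K$, and put
\begin{align}
\gamma:=\overline{\Lambda^\top\dot w}\,\Big/\sum_{k\in\cB}\omega_k=O(K^{-1/2}).
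\label{eq:gamma}
\end{align}

\emph{Step 1: the orbit.}
Let $Z_k:=1/M_a(j\omega_k)$, so that $\re Z_k\leq0<\im Z_k$. For $k\in\cB$, let $Y_k:=1/M_b(j\omega_k)$. These numbers are bounded, and their real parts are bounded above by a negative constant. On $\cB$, the ratio $b_k^2/\omega_k$ is bounded below by a positive constant. We can therefore fix a small $\delta>0$ such that, for large $K$,
\begin{align*}
\alpha_k^2\im Z_k=\frac{b_k^2}{\omega_k}-
\begin{cases}\delta^2\im Y_k+\gamma,&k\in\cB,\\0,&k\notin\cB,\end{cases}
\end{align*}
defines numbers $\alpha_k>0$ for $1\leq k\leq K$.

Let $\Phi$ be the symmetric invertible matrix acting as $b_k/\alpha_k$ on $E_k$ and as $1$ on the constant vectors. Write $x=(x_a,x_b)\in\bR^m\times\bR^m$, assign $M_a$ to the entries of $x_a$ and $M_b$ to those of $x_b$, and set $g(x):=\Phi x_a$. Define
\begin{align*}
x_a&=\sum_ke_k[\alpha_k],&v_a&=\sum_ke_k[\alpha_kZ_k],\\
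x_b&=\sum_{k\in\cB}e_k[\delta],&v_b&=\sum_{k\in\cB}e_k[\delta Y_k].
\end{align*}
Then $x$ is a periodic response of the primal filters to $v=(v_a,v_b)$, and $g(x(t))=w(t)$.

Let $y:=\sum_ke_k[b_k/(j\omega_k)]$, so that $\dot y=w$. Choose a constant vector $\lambda_0$ such that $\rho_1:=\lambda_0+y$ stays positive. Then $\lambda=\rho_1+\Lambda$ is a periodic response of (\ref{eq:G}) to $w$. These signals solve (\ref{eq:dyn}) provided that
\begin{align}
\nabla f(x(t))=p(t):=-v(t)-(\Phi\lambda(t),0).
\label{eq:need}
\end{align}

\emph{Step 2: the interpolation gap.}
Let $p_0:=-v-(\Phi y,0)$. By (\ref{eq:orth}),
\begin{align*}
p_0(t)^\top x(t')&=\sum_k\re\big(\pi_ke^{j\omega_k(t-t')}\big),\\
\pi_k&:=-\alpha_k^2Z_k+jb_k^2/\omega_k-\delta^2Y_k,
\end{align*}
where $Y_k:=0$ for $k\notin\cB$. By construction, $\im\pi_k$ equals $\gamma$ on $\cB$ and zero elsewhere. Also, $\re\pi_k\geq0$ for all $k$, and $\re\pi_k$ is bounded below by a positive constant on $\cB$.

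In particular, $p_0^\top\dot x=\gamma\sum_{\cB}\omega_k$. By (\ref{eq:gamma}), $p^\top\dot x$ has zero average, so $\varphi(t):=\int_0^tp^\top\dot x$ is $T$-periodic. For $\tau:=t'-t$ with $|\tau|\leq T/2$, we compute
\begin{align*}
\Delta&:=\varphi(t')-\varphi(t)-p(t)^\top(x(t')-x(t))\\
&=\sum_k\re\pi_k\,(1-\cos\omega_k\tau)+R,\\
R&:=\gamma\sum_{k\in\cB}(\omega_k\tau-\sin\omega_k\tau)-\int_t^{t'}(\Lambda(\cdot)-\Lambda(t))^\top\dot w .
\end{align*}

\emph{Step 3: positivity of the gap.}
For $|\tau|\leq1$, Lemma \ref{lem:wave} gives $R=O(K^{3/4}\tau^2)$. For arbitrary $\tau$, we rewrite
\begin{align*}
R={}&\int_t^{t'}\big(\overline{\Lambda^\top\dot w}-\Lambda^\top\dot w\big)-\gamma\sum_{k\in\cB}\sin\omega_k\tau\\
&+\Lambda(t)^\top(w(t')-w(t)).
\end{align*}
The integrand is $O(\sqrt K)$, has zero average, and has a period of at most $\pi/\Omega$. All three terms are thus $O(\sqrt K)$. Altogether, $|R|\leq O(K^{3/4})\min\{\tau^2,1\}$.

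On the other hand, there is $c_0>0$ such that, for large $K$ and $|\tau|\leq T/2$,
\begin{align}
\sum_{k\in\cB}(1-\cos\omega_k\tau)\geq c_0K\min\{\tau^2,1\}.
\label{eq:band}
\end{align}
Indeed, $|\sum_{\cB}e^{j\omega_k\tau}|\leq1/|\sin(\omega_1\tau/2)|\leq\pi K/(\Omega|\tau|)$. This is at most $|\cB|/2$ when $|\tau|$ exceeds a constant $\tau_0$. For $|\tau|\leq\tau_0$, the Riemann sums $\omega_1\sum_{\cB}(1-\cos\omega_k\tau)/\tau^2$ converge uniformly to $\int_{\Omega_1}^{\Omega_2}(1-\cos\omega\tau)\tau^{-2}d\omega$. This limit is continuous and positive, also at $\tau=0$, which proves (\ref{eq:band}). Consequently, $\Delta\geq\min\{\tau^2,1\}$ for large $K$.

\emph{Step 4: the cost function.}
Fix such a $K$. Since $x$ and $p$ are bounded, Lipschitz and periodic, there is $\epsilon\in(0,1]$ such that, for all $t,t'$,
\begin{align*}
\Delta\geq\epsilon\big(|x(t')-x(t)|^2+|p(t')-p(t)|^2\big).
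\end{align*}
The family $(x,\ p-\epsilon x,\ \varphi-\frac\epsilon2|x|^2)$ has the gap $\Delta-\frac\epsilon2|x(t')-x(t)|^2$, and so satisfies the hypothesis of Fact \ref{fa:int} with the constant $\epsilon/4$. Adding $\frac\epsilon2|x|^2$ to its convex extension gives a strongly convex $f$ with Lipschitz gradient that satisfies (\ref{eq:need}). This proves the lemma.

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:avg}

Let $v^0:=-\varepsilon\Phi^\top y$ and $w^0:=\varepsilon\Phi\xi$. For these inputs held constant, the fast subsystems have the equilibrium $q^0(z)$ given by
\begin{align*}
\eta_i^0=-A^{-1}Bv_i^0,\qquad\rho_p^0=(c_p/a_p)w^0_+ .
\end{align*}
Here $C\eta_i^0=\beta v^0_i$, and $q^0$ has Lipschitz constant $O(\varepsilon)$. With $e:=q-q^0(z)$, we obtain
\begin{align*}
|v-v^0|+|w-w^0|+\Big|\frac d{dt}q^0(z)\Big|=O(\varepsilon|e|+\varepsilon^2|z|).
\end{align*}
Choose the realization so that $A+A^\top\prec0$. Since $a_p>0$ and the projections do not increase distances between solutions, there is $c_0>0$ such that, for small $\varepsilon$ and almost all $t$,
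\begin{align}
\frac d{dt}|e|\leq-c_0|e|+O(\varepsilon^2|z|).
\label{eq:e}
\end{align}
Substituting $q=q^0(z)+e$ into (\ref{eq:hom}) gives
\begin{align}
\dot z=\varepsilon Jz-\varepsilon^2\nabla P(z)+O(\varepsilon|e|+\varepsilon^3|z|).
\label{eq:z}
\end{align}
The matrix $J$ is skew-symmetric. For a large constant $c'$, the derivative of $|z|+c'\varepsilon|e|$ is therefore at most $O(\varepsilon^2|z|)$. Hence $z$ is uniformly bounded on $[0,\varepsilon^{-2}]$, and (\ref{eq:e}) gives $|e(t)|=O(\exp(-c_0t)+\varepsilon^2)$. In particular, $q$ is bounded, $q(\varepsilon^{-2})=O(\varepsilon)$, and the remainder in (\ref{eq:z}) has integral $O(\varepsilon)$.

Put $u(\tau):=e^{-\tau J/\varepsilon}z(\tau/\varepsilon^2)$ and $P_t(u):=P(e^{tJ}u)$. For $\tau\in[0,1]$,
\begin{align}
u(\tau)=u(0)-\int_0^\tau\nabla P_{\tau'/\varepsilon}(u(\tau'))\,d\tau'+O(\varepsilon).
\label{eq:rot}
\end{align}
The field $\nabla P_t(u)$ is uniformly Lipschitz in $u$ and quasi-periodic in $t$, with average $\nabla\bar P(u)$. We finish with the classical averaging argument \cite{SVM}. Take any sequence $\varepsilon\to0$ and any initial states in the unit ball. By (\ref{eq:rot}) and the Arzel\`a--Ascoli theorem, a subsequence of the functions $u$ converges uniformly. Approximating the limit by step functions in (\ref{eq:rot}) shows that it solves $\dot u=-\nabla\bar P(u)$. This equation has unique solutions, which depend continuously on the initial state. Hence $u(1)-\psi(u(0))\to0$ uniformly, which proves the lemma.

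\end{document}
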